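# Scheduling Budgeted Jobs with Arbitrary Arrivals: The Price of Pacing and a Ratio Above 1 − 1/e

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cluster that serves approximation jobs must learn the speeds of its machines while keeping each job within its budget. Xu et al. [1] handle budgets by pacing, that is, by dividing each budget evenly over the job's lifetime. We ask what this step costs when jobs come and go at different times, and how much of the loss an online scheduler can recover. We show that in the worst case pacing retains exactly a fraction $1-\eta=0.536\ldots$ of the optimal utility, where $2\ln(1/\eta)+\eta=2$. We then design a scheduler that combines revocable reservations with last-minute purchases. It never exceeds a budget, and it earns $0.634$ times the offline optimum up to an additive $\tilde O(M\sqrt{NT})$, for $M$ machines of unknown speed, $N$ jobs and $T$ slots. The ratio is $0.658$ if every job has a linear utility or a nonbinding budget. Both ratios exceed $1-1/e=0.6321\ldots$, which to our knowledge is the best published guarantee even for one machine of known speed without budgets.**

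***Index Terms*—Online resource allocation, approximation jobs, budget pacing, competitive ratio, multi-armed bandit.**

## I. Introduction

Approximation jobs, such as model training, gain value from whatever work is finished before their deadlines. Xu et al. [1] model a cluster that serves such jobs on priced machines with unknown service rates. Each job has a concave utility, a time window and a budget. Their algorithm OPM replaces each budget by an equal allowance per slot and uses a dual variable to keep spending near that allowance. They give a sublinear regret bound for jobs that share one window, and note that their general bound need not be sublinear.

This leaves open what the even allowance costs once windows differ. A paced job cannot concentrate its spending in the part of its window where the cluster is idle. Dropping the allowance is also risky, because money spent on a poor machine is gone when a better one becomes free. In general online assignment, this irreversibility rules out any constant competitive ratio [10].

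The model of [1] has a feature that general online assignment lacks: the machines stay the same, and only the competition for them changes. An arriving job can therefore list all its future opportunities, yet need not commit to one before its slot comes. We use this feature to make the following contributions.

- Following the related work in Section II and the model in Section III, we determine the exact price of pacing in Section IV. The worst case is a fraction $0.536\ldots$ of the optimum, and OPM does no better on the tight instances.
- In Section V we give a fractional online algorithm for jobs that each carry $r$ hard packing constraints. Its ratio exceeds $1-1/e$ for every $r$. It is at least $0.6582$ for $r=1$ and $0.6347$ for $r=2$.
- In Section VI we reduce the model of [1] to $r=2$, and handle unknown rates and indivisible machines with no budget violation. Section VII concludes.

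## II. Related Work

Scheduling with partial job values has been studied mainly with known speeds and no budgets. For one time-shared machine, Chin and Fung [2] achieve the ratio $1-1/e$ and show that $4/5$ cannot be exceeded. Zheng and Shroff [3] treat concave values with several resources. Riedel [4] studies an integral matching problem in which requests arrive online and name future slots.

When divisible items arrive online, $1-1/e$ is achievable for assignment with free disposal [5], for concave returns [6], and for all concave objectives with diminishing returns [7], [8]. The constant is optimal there [9]. Free disposal lets a buyer discard an item and recover the budget it used, which is impossible once a machine has run. With hard budgets the optimal ratio decays logarithmically in the range of value per unit cost [10].

Bandits with concave rewards and budgets admit square-root regret in stationary environments [11], but suffer multiplicative losses in adversarial ones [12]. Braverman et al. [13], [14] study regret against benchmarks that spend almost evenly. Our first theorem measures the distance from an evenly spending benchmark to the true optimum when arrivals and departures are the only source of change. Gaitonde et al. [15] bound the welfare of pacing in repeated auctions with a common horizon.

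Our proofs borrow several ideas. Spreading a job over its window is the average-rate heuristic of [16], and Lemma 1 uses the classical covering argument for the one-dimensional Hardy–Littlewood maximal function. Section V uses accounting by weight levels [18], regularized convex programs [7], [19] and exponential prices [17]. Acting both at arrival and at a deadline appears in fully online matching [20]. The new step is to combine reservations and last-minute purchases so that they beat $1-1/e$ under hard constraints.

## III. System Model and Problem Formulation

There are $M$ machines and a known number $T$ of slots. Machine $i$ has a known price $p_i>0$ per slot and delivers work $\theta_i^t\in[0,1]$ in slot $t$. It serves at most one job per slot, and $\theta_i^t$ is observed only if it is used.

Job $j\in\{1,\dots,N\}$ has window $I_j=\{a_j+1,\dots,d_j\}$ of length $L_j$ and budget $B_j>0$. Its data are revealed when its window opens. As in the regret definition of [1], work $X$ gives it utility
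$$F_j(X)=L_jf_j(X/L_j),$$
where $f_j$ is concave, nondecreasing and $\pi$-Lipschitz with $f_j(0)=0$. Let $J_t=\{j:t\in I_j\}$ and $\beta_j=B_j/L_j$.

**Assumption 1.** *The vectors $(\theta_i^t)_i$ are i.i.d. over $t$, with unknown mean $(\theta_i)_i$. The job sequence is arbitrary but fixed in advance.*

### A. Problem formulation

Let OPT be the value of the following offline program, whose variables are $x_j^i(t)\ge0$ for $t\in I_j$:
$$\max\ \sum_jF_j\Big(\sum_{i,t}\theta_ix_j^i(t)\Big)\quad\text{s.t.}\quad\sum_{j\in J_t}x_j^i(t)\le1\ \ \forall i,t,\qquad\sum_{i,t}p_ix_j^i(t)\le B_j\ \ \forall j.\tag{P1}$$
This is the fractional relaxation of the benchmark in [1]. Fix an optimal solution $x^*$. Write $m_j^i=\sum_tx_j^{i,*}(t)$ for the time it gives job $j$ on machine $i$, and $X_j^*=\sum_i\theta_im_j^i$.

### B. Objective and Performance Metrics

A scheduler earns $U=\sum_jF_j(X_j)$, where $X_j$ is the work actually delivered to job $j$. We seek guarantees of the form $U\ge c\cdot\mathrm{OPT}-o(T)$, with every budget respected on every sample path. We call $c$ the ratio.

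## IV. The Price of Budget Pacing

Imposing the allowance of [1, Eq. (64)] separates P1 into one program per slot:
$$\max_{x\ge0}\ \sum_{j\in J_t}f_j\Big(\sum_i\theta_ix_j^i\Big)\quad\text{s.t.}\quad\sum_{j\in J_t}x_j^i\le1\ \ \forall i,\qquad\sum_ip_ix_j^i\le\beta_j\ \ \forall j.\tag{P2}$$
Let PACE be the sum of these optimal values over $t$. By Jensen's inequality, the resulting schedule has value at least PACE in P1.

Call a scheduler *$\Delta$-paced* if its expected spending for job $j$ in every interval $I\subseteq I_j$ is at most $\beta_j|I|+\Delta$.

### A. Main Results

Let $\eta=0.4639\ldots$ be the root in $(0,1)$ of $2\ln(1/\eta)+\eta=2$. Equivalently,
$$\int_\eta^1(2/\alpha-1)\,d\alpha=1.\tag{1}$$

**Theorem 1.** *(a) Every instance satisfies $\mathrm{PACE}\ge(1-\eta)\mathrm{OPT}$.*

*(b) For every $\epsilon>0$ there are an $N$ and instances with $N$ jobs, one machine, arbitrarily large $T$ and $\mathrm{OPT}=T$, on which every $\Delta$-paced scheduler, fractional or integral, earns at most $(1-\eta+\epsilon)T+N\Delta$ in expectation.*

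Taking $\Delta=0$ shows that the constant in (a) is exact. To prove (a), we spread each job's optimal machine time evenly over its window and bound the overload that results.

**Lemma 1.** *Fix a machine $i$ and a set $S$ of jobs, and let $Q(t)=\sum_{j\in S\cap J_t}m_j^i/L_j$. Then*
$$\sum_t\min\{1,Q(t)\}\ge(1-\eta)\sum_{j\in S}m_j^i.$$

*Proof.* Let $E=\{t:Q(t)>1\}$ and $\rho_j=|I_j\cap E|/L_j$. Let $\rho(t)$ be the largest $\rho_j$ over $j\in J_t$, or $0$ if $J_t$ is empty.

For $0<\alpha<1$, the set $\{t:\rho(t)>\alpha\}$ is the union of the windows with $\rho_j>\alpha$. Each such window satisfies $|I_j\setminus E|\le(1/\alpha-1)|I_j\cap E|$. A minimal subfamily with the same union covers each slot at most twice. Hence
$$|\{t:\rho(t)>\alpha\}|\le|E|+2(1/\alpha-1)|E|=(2/\alpha-1)|E|.$$
Since $\sum_jx_j^{i,*}(t)\le1$, Eq. (1) gives
$$\sum_{j\in S}m_j^i(\rho_j-\eta)\le\sum_t(\rho(t)-\eta)^+=\int_\eta^1|\{t:\rho(t)>\alpha\}|\,d\alpha\le|E|.$$
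Therefore
$$\sum_t(Q(t)-1)^+=\sum_{j\in S}m_j^i\rho_j-|E|\le\eta\sum_{j\in S}m_j^i.$$
Subtracting this from $\sum_tQ(t)=\sum_{j\in S}m_j^i$ proves the lemma. □

*Proof of Theorem 1.* (a) Let $v_j=F_j(X_j^*)/X_j^*$, with $v_j=0$ if $X_j^*=0$. In each slot, fill machine $i$ with the present jobs in decreasing order of $v_j$, giving job $j$ a share $x_j^i(t)$ of at most $m_j^i/L_j$. This is feasible for P2.

Job $j$ receives at most $X_j^*/L_j$ work per slot, so by concavity it earns at least $v_j$ per unit of work. Applying Lemma 1 to each set $S=\{j:v_j>v\}$ gives
$$\mathrm{PACE}\ge\sum_i\theta_i\int_0^\infty\sum_t\sum_{j:v_j>v}x_j^i(t)\,dv\ge(1-\eta)\sum_{i,j}\theta_iv_jm_j^i=(1-\eta)\mathrm{OPT}.$$

(b) Take one machine with price $1$ and constant rate $1$, and let $f_j(x)=x$. Divide time into $n+2m$ blocks of $\ell$ slots, and call the middle $n$ blocks the center. One job has the center as its window and has budget $n\ell$. For each side and each $l\in\{1,\dots,m\}$, one job has budget $\ell$ and a window consisting of the center and the nearest $l$ blocks on that side. Thus $N=2m+1$.

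Serving the first job in the center and every other job in its outermost block shows that $\mathrm{OPT}=T$. A $\Delta$-paced scheduler earns at most $n\ell$ in the center. Outside the center, a job with index $l$ earns at most $l\ell/(n+l)+\Delta$ in expectation. The total is at most
$$T\Big(1-\frac{2n}{n+2m}\sum_{l=1}^m\frac1{n+l}\Big)+N\Delta.$$
As $n\to\infty$ with $n/(n+m)\to\eta$, the subtracted term tends to $\frac{2\eta}{2-\eta}\ln\frac1\eta=\eta$. Fix suitable $n$ and $m$, and let $\ell$ grow. □

### B. Performance of OPM

**Corollary 1.** *On the instances of Theorem 1(b), OPM with the parameters of [1, Theorem 3] has expected regret at least $(\eta-\epsilon)T-6N$.*

*Proof.* It suffices to show that OPM is $6$-paced on these instances. Its step sizes are $\mu=\sqrt T$ and $\alpha=1/(2\sqrt T)$. Let $x_j(t)$ be its fractional iterate, and put $g_j(t)=x_j(t)-\beta_j\in[-\beta_j,1-\beta_j]$. The multiplier $\lambda_j$ starts at zero. Equations (69)–(73) of [1] give
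$$x_j(t)\le\big(1+\alpha(1-\lambda_j(t))\big)^+,\qquad\lambda_j(t+1)=\big(\lambda_j(t)+2\mu g_j(t)-\mu g_j(t-1)\big)^+.$$
If $\lambda_j(t)\ge1+1/\alpha$, then $x_j(t)=0$ and $\lambda_j$ does not increase. Otherwise it increases by at most $2\mu$. Hence $\lambda_j\le5\mu$ at all times.

Summing the dual update over $t_1\le t\le t_2$ gives
$$\sum_{t=t_1}^{t_2}g_j(t)\le5+g_j(t_1-1)-g_j(t_2)\le6.$$
The sampling step of OPM is unbiased, and stopping a job at its budget only reduces its spending. □

## V. Online Allocation by Reservation and Clearing

We now study a more general fractional problem. A *cell* $u=(i,t)$ is one machine in one slot, and has capacity $1$. A job arrives at the start of some slot and reveals a finite set $O_j$ of *options*. Option $o$ specifies a cell $u(o)$ in that slot or a later one, a weight $w_o\ge0$, and a nonzero size vector $b_o\in\mathbb R_+^r$. For a vector $z\ge0$ indexed by options, let
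$$\|z\|_j=\max_{l\le r}\sum_{o\in O_j}b_{o,l}z_o.$$
The offline problem is
$$\max_{z\ge0}\ w\cdot z\quad\text{s.t.}\quad\sum_{o:u(o)=u}z_o\le1\ \ \forall u,\qquad\|z\|_j\le1\ \ \forall j.\tag{P3}$$
An online algorithm must allocate each cell irrevocably in its slot.

### A. Algorithm Design

For a parameter $A\ge1$, put
$$q=e^{-1/A},\qquad c=A(1-q),\qquad k=A(1-q^r).$$
Call $A$ *admissible* if
$$k\le1\quad\text{and}\quad ke^{1/k-1}\ge A.\tag{2}$$
Define $H(y)=\int_0^y(1-e^{(s-1)/A})^+ds$ and $G(y)=\min\{1,y\}-H(y)$. The function $H$ is concave and continuously differentiable. Direct integration gives $G(y)=A(e^{(\min\{1,y\}-1)/A}-q)$. Together with $1-e^{-s}\le s$, this shows that for $y\ge0$,
$$G(y)\ge0,\qquad G(y)+AH'(y)=c,\qquad AH'(y)\le\min\{c,(1-y)^+\}.\tag{3}$$

The algorithm maintains a growing vector $Z$ of *bookings*. A cell may be overbooked, and it then runs only its heaviest unit of booked mass. Define the load of cell $u$ above weight $v$ by
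$$y_u[Z](v)=\sum_{o:\,u(o)=u,\ w_o>v}Z_o,$$
and let
$$V(Z)=\sum_u\int_0^\infty\min\{1,y_u[Z](v)\}\,dv,\qquad\Psi(Z)=\sum_u\int_0^\infty H(y_u[Z](v))\,dv.$$
Then $V(Z)$ is the total weight that is run, and $\Psi$ is a discounted value used for reservations. Both are concave, and $\Psi$ is differentiable.

On arrival, job $j$ spends a fraction $k$ of its resources on reservations that maximize $\Psi$. Denote the resulting increase in $\Psi$ by $ks_j$. The job keeps a counter $\xi_j$ of the fraction spent, starting at $k$. Further spending is charged through the function
$$D_j(\xi)=ks_je^{\xi/k-1},\qquad\text{so that}\quad D_j(k)=ks_j\quad\text{and}\quad D_j'=D_j/k.$$

In slot $t$, the jobs that have arrived may jointly add bookings $z=z^{\rm now}+z^{\rm later}\ge0$. Here $z^{\rm now}$ lies on cells of slot $t$ and $z^{\rm later}$ on later cells. They are chosen by the convex *clearing program*
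$$\begin{aligned}\max_{z,\zeta}\quad&\big[V(Z+z^{\rm now})-V(Z)\big]+\big[\Psi(Z+z^{\rm later})-\Psi(Z)\big]-\sum_j\big[D_j(\xi_j+\zeta_j)-D_j(\xi_j)\big]\\ \text{s.t.}\quad&\|z\|_j\le\zeta_j\le1-\xi_j\quad\forall j.\end{aligned}\tag{P4}$$
A purchase in the current slot is valued without discount, because no future job can displace it. The term $z^{\rm later}$ lets a job pair such a purchase with a reservation that uses its other resources.

**Algorithm 1: Online Reservation and Clearing (ORC)**

```
1  Z ← 0
2  for t = 1, ..., T do
3      for each job j arriving at the start of slot t do
4          choose z ≥ 0 on O_j maximizing Ψ(Z+z) subject to ‖z‖_j ≤ k
5          s_j ← (Ψ(Z+z) − Ψ(Z))/k;   ξ_j ← k;   Z ← Z+z
6      solve P4;   Z ← Z+z;   ξ ← ξ+ζ
7      on each cell of slot t, run the heaviest bookings, up to mass 1
```

By subadditivity, $\|Z\|_j\le\xi_j\le1$ throughout, so the allocation that is run is feasible for P3. All programs have size polynomial in the number of options, and we assume that they are solved exactly.

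### B. Main Results

**Theorem 2.** *For admissible $A$, ORC earns at least $c$ times the optimum of P3 on every input. For each $r$, some admissible $A$ gives $c>1-1/e$. In particular, one can take $c\ge0.6582$ for $r=1$ and $c\ge0.6347$ for $r=2$.*

The proof splits the value earned among cells, jobs and slots. A job that spends everything has collected a large share itself. A job that holds something back could have bought its optimal options when they came due, so the slots have collected a large share instead.

Let $\bar Z$ be the sum of all reservations, meaning the bookings of Line 4 and all the parts $z^{\rm later}$. Write $\bar y_u=y_u[\bar Z]$ and
$$h_o=\int_0^{w_o}H'(\bar y_{u(o)}(v))\,dv.$$
Until its own slot is cleared, cell $u$ carries only reservations, so its load is at most $\bar y_u$. Since $H'$ is nonincreasing,
$$\partial\Psi/\partial Z_o\ge h_o\quad\text{at all times before cell }u(o)\text{ is cleared}.\tag{4}$$

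Let $\Gamma_t$ be the optimal value of P4 in slot $t$, and let $\bar D_j$ be the final value of $D_j(\xi_j)$. Call job $j$ *open* if its final counter is less than $1$. Let $z^*$ solve P3, and let $z_j^*$ be its restriction to $O_j$.

**Lemma 2.** *ORC earns $\sum_u\int_0^\infty G(\bar y_u(v))\,dv+\sum_j\bar D_j+\sum_t\Gamma_t$.*

*Proof.* Sum each term of P4 over $t$. The first term sums to $V(Z)-V(\bar Z)$, where $Z$ is the final booking vector. The second sums to $\Psi(\bar Z)-\sum_jks_j$. The charges sum to $\sum_j(\bar D_j-ks_j)$. Hence
$$V(Z)=V(\bar Z)-\Psi(\bar Z)+\sum_j\bar D_j+\sum_t\Gamma_t,$$
and $V(\bar Z)-\Psi(\bar Z)$ is the stated sum of integrals. □

**Lemma 3.** *If job $j$ is not open, then $\bar D_j\ge A\,h\cdot z_j^*$.*

*Proof.* Let $z$ be the job's choice in Line 4, and let $\nabla$ be the gradient of $\Psi$ just after that booking. The vector $kz_j^*$ was feasible in Line 4. Concavity, first-order optimality and (4) give, in turn,
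$$ks_j\ge\nabla\cdot z\ge\nabla\cdot kz_j^*\ge k\,h\cdot z_j^*.$$
By (2), $\bar D_j=ks_je^{1/k-1}\ge As_j$. □

**Lemma 4.** *Let $(z,\zeta)\ge0$ involve only open jobs that have arrived by slot $t$, and only cells of slot $t$ or later. Suppose that $\|z\|_j\le\zeta_j$ for all $j$, and that $z$ puts mass at most $c$ on each cell of slot $t$. Then*
$$\Gamma_t\ge\frac Ac\,h\cdot z^{\rm now}+h\cdot z^{\rm later}-\sum_j\frac{\zeta_j\bar D_j}{k}.$$

*Proof.* Write the objective of P4 as $S+R$, where $S$ is its first term. Both parts are concave, $R$ is differentiable, and $R(0)=0$. Let $\omega_t$ be the solution chosen by ORC, and put $\omega=(z,\zeta)$.

The point $\omega$ may violate the upper bounds on $\zeta$. For open jobs, however, these bounds are slack at $\omega_t$, and for all other jobs $\zeta_j=0$. A sufficiently short step from $\omega_t$ toward $\omega$ is therefore feasible. Optimality of $\omega_t$ and concavity of $S$ imply
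$$S(\omega)-S(\omega_t)+\nabla R(\omega_t)\cdot(\omega-\omega_t)\le0.$$
Concavity of $R$ gives $R(\omega_t)\ge\nabla R(\omega_t)\cdot\omega_t$. Consequently,
$$\Gamma_t\ge S(\omega)+\nabla R(\omega_t)\cdot\omega.$$

By (4) and $D_j'=D_j/k\le\bar D_j/k$, the last term is at least $h\cdot z^{\rm later}-\sum_j\zeta_j\bar D_j/k$.

It remains to bound $S(\omega)$. Just before clearing, each cell $u$ of slot $t$ has load exactly $\bar y_u$. Summing over these cells, and using $y_u[z]\le c$ and then (3),
$$S(\omega)=\sum_u\int\min\{y_u[z],(1-\bar y_u)^+\}\,dv\ge\sum_u\int\frac{y_u[z]}c\min\{c,(1-\bar y_u)^+\}\,dv\ge\frac Ac\,h\cdot z^{\rm now}.\qquad\square$$

**Lemma 5.** $\sum_t\Gamma_t\ge\sum_{j\text{ open}}(A\,h\cdot z_j^*-\bar D_j)$.

*Proof.* We build one test pair $(z,\zeta)$ for each slot, starting from zero. For each open job $j$, write $z_j^*$ as a convex combination of vertices of the polytope $\{z\in\mathbb R_+^{O_j}:\|z\|_j\le1\}$. Each vertex has at most $r$ nonzero coordinates.

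Consider a vertex $\phi$ with coefficient $\nu$. Its nonzero coordinates lie in slots $t_1<\dots<t_n$, where $n\le r$. Let $\phi^{(l)}$ be its restriction to slots $t_l,\dots,t_n$. For each $l$, in the test pair of slot $t_l$, add $\nu cq^{l-1}\phi^{(l)}$ to $z$ and add $\nu cq^{l-1}$ to $\zeta_j$.

Every resulting pair satisfies $\|z\|_j\le\zeta_j$ and $z\le cz^*$, so Lemma 4 applies. Sum its conclusion over all slots.

An option $o$ of $\phi$ in slot $t_l$ appears once as a current purchase and $l-1$ times as a reservation. The total coefficient of $\nu h_o\phi_o$ is therefore
$$\frac Ac\,cq^{l-1}+c(1+q+\dots+q^{l-2})=Aq^{l-1}+A(1-q^{l-1})=A.$$
The vertex contributes $\nu c(1+q+\dots+q^{n-1})=\nu A(1-q^n)\le\nu k$ to the sum of $\zeta_j$ over slots. Since the coefficients $\nu$ of a job sum to $1$, job $j$ contributes at least $A\,h\cdot z_j^*-\bar D_j$. □

*Proof of Theorem 2.* By Lemmas 2, 3 and 5, ORC earns at least
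$$\sum_u\int G(\bar y_u)\,dv+A\,h\cdot z^*=\sum_u\int\big[G(\bar y_u)+y_u[z^*]\,AH'(\bar y_u)\big]dv.$$
Since $y_u[z^*]\le1$, Eq. (3) bounds the integrand below by $c\,y_u[z^*]$. The total is thus at least $c\,w\cdot z^*$.

At $A=1$ we have $k=1-e^{-r}<1$, so both inequalities in (2) are strict. By continuity some $A>1$ is admissible. Since $c$ is strictly increasing in $A$, this gives $c>1-1/e$. The following values verify the two numerical claims.

| $r$ | $A$ | $k$ | $ke^{1/k-1}$ | $c$ |
|---|---|---|---|---|
| 1 | 1.106 | 0.658200… | 1.10633… | 0.658200… |
| 2 | 1.010 | 0.870577… | 1.01011… | 0.634744… |

□

**Discussion:** Weights and sizes in P3 are arbitrary, so Theorem 2 also covers unrelated machines and prices that vary according to a known schedule. In slotted time, the problem of [2] is a case of $r=1$, with each size equal to the reciprocal of the job's processing time. In the convention of that paper, Theorem 2 lowers the competitive ratio from $e/(e-1)\approx1.582$ to below $1.52$.

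## VI. Resource Allocation with Unknown Service Rates

We return to the model of Section III. Call job $j$ *simple* if $f_j$ is linear or if $B_j\ge L_j\sum_ip_i$, so that its budget cannot bind.

### A. Algorithm Design

Fix $\epsilon,\delta\in(0,1)$ and let $\gamma=\ln(3MT/\delta)$. Number the jobs in order of arrival and put
$$n_j=\lceil\sqrt{\gamma T/j}\,\rceil,\qquad n_{ij}=\min\{n_j,\lfloor\epsilon B_j/(Mp_i)\rfloor\}.$$
The algorithm, ORP (ORC with Probing), ignores jobs with $L_j\le n_j$. It treats the others in three steps.

*1) Estimation.* Job $j$ probes machine $i$ in the first $n_{ij}$ slots of its window. If several jobs probe the same cell, one is run and charged, and all use the observation. Let
$$\mathrm{rad}(\nu,n)=\sqrt{2\gamma\nu/n}+\gamma/n.$$
Define $\hat\theta_{ij}$ as the smallest $\nu\ge0$ for which $\nu+\mathrm{rad}(\nu,n_{ij})$ is at least the average of these observations. If $n_{ij}=0$, set $\hat\theta_{ij}=0$.

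*2) Allocation.* After the first $n_j$ slots of its window, job $j$ is passed to ORC. It has one option for each remaining cell $(i,t)$ of its window with $\hat\theta_{ij}>0$ and each integer $n\in\{1,\dots,MT\}$. The weight and size of this option are
$$w_o=\hat\theta_{ij}\frac{F_j(n)}n,\qquad b_o=\Big(\frac{\hat\theta_{ij}}n,\ \frac{p_i}{(1-\epsilon)B_j}\Big).\tag{5}$$
Thus $r=2$. If all jobs are known to be simple, we use $r=1$ by keeping only the second coordinate for linear jobs and only the first for the others. Let $x_j^i(t)$ be the mass that ORC runs for job $j$ on cell $(i,t)$.

*3) Rounding.* Each job has a credit on each machine, initially zero. In slot $t$, add $x_j^i(t)$ to the credit of job $j$ on machine $i$. Among the jobs of $J_t$ with credit at least $1$, if there are any, assign the machine to the one with the earliest deadline and subtract $1$ from its credit. Ties are broken by index. A probe overrides an assignment, in which case the displaced job loses the credit but pays nothing.

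### B. Performance of ORP

**Theorem 3.** *ORP never exceeds a budget. With probability at least $1-\delta$,*
$$U\ge c(1-\epsilon)^2\,\mathrm{OPT}-\frac{26\pi}{\epsilon^2}M\sqrt{NT\ln\frac{3MT}\delta},$$
*where $c=0.6347$ in general and $c=0.6582$ when all jobs are simple. With $\epsilon=10^{-4}$, the ratios exceed $0.634$ and $0.658$ respectively.*

We first show that (5) represents the concave utilities, and then bound the loss from rounding.

**Lemma 6.** *(a) If $z\ge0$ is supported on $O_j$ and $\|z\|_j\le1$, then $w\cdot z\le F_j(X)$, where $X$ is the work of $z$ at the rates $\hat\theta_{ij}$.*

*(b) Suppose an allocation to job $j$ on its remaining cells costs at most $(1-\epsilon)B_j$ and has work $X$ at these rates. Then there is a vector $z\ge0$ on $O_j$ that uses no more of any cell, with $\|z\|_j\le1$ and $w\cdot z\ge F_j(X)-\pi$.*

*Proof.* (a) We have $w\cdot z=\sum_o(\hat\theta_{ij}z_o/n)F_j(n)$, where $i$ and $n$ depend on $o$. The coefficients sum to at most $1$ and $F_j(0)=0$, so Jensen's inequality applies. For linear $F_j$, equality holds without this constraint.

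(b) Put the allocation on the options with $n=\max\{1,\lceil X\rceil\}$, dropping cells with zero estimated rate. Both constraints hold, and $w\cdot z=XF_j(n)/n\ge F_j(n)-\pi\ge F_j(X)-\pi$. □

**Lemma 7.** *On each machine, the final credits are nonnegative and sum to at most $N$.*

*Proof.* Nonnegativity is immediate. For this proof, renumber the jobs in the priority order of Step 3. We show by induction on $m$ that the final credits of jobs $1,\dots,m$ sum to at most $m$.

Let $s\le d_m$ be the last slot in which none of these jobs is assigned the machine, with $s=0$ if there is no such slot. Let $l<m$ be the number of jobs whose deadline is before $s$. At the end of slot $s$, each of the jobs $l+1,\dots,m$ has credit below $1$, since otherwise one of the first $m$ jobs would have been chosen.

In each later slot up to $d_m$, the jobs $l+1,\dots,m$ together gain at most one credit and spend exactly one. Their final credits therefore sum to at most $m-l$. The induction hypothesis covers jobs $1,\dots,l$. □

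*Proof of Theorem 3.* Probing costs job $j$ at most $\sum_ip_in_{ij}\le\epsilon B_j$. Since credits are nonnegative, its assignments cost no more than its fractional allocation, which costs at most $(1-\epsilon)B_j$. If its budget constraint was dropped, its total cost is at most $L_j\sum_ip_i\le B_j$. So every budget holds.

Let $W=M\sqrt{\gamma NT}$. We may assume $\gamma N\le T$, because otherwise $\pi W\ge\pi MT\ge\mathrm{OPT}$. Then $\gamma MN\le W$ and $M\sum_jn_j\le3W$.

*Estimation error.* By Bernstein's inequality, the average of $n$ i.i.d. variables in $[0,1]$ with mean $\theta$ lies within $\mathrm{rad}(\theta,n)$ of $\theta$ with probability at least $1-2e^{-\gamma}$. The probing slots are deterministic. Hence, except with probability $2MNe^{-\gamma}$, every estimate with $n_{ij}\ge1$ satisfies
$$0\le\theta_i-\hat\theta_{ij}\le2\,\mathrm{rad}(\theta_i,n_{ij})\le\epsilon\theta_i+\frac{8\gamma}{\epsilon(n_{ij}+1)}.$$
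The last step uses the inequality of arithmetic and geometric means. The two outer bounds also hold when $n_{ij}=0$. We work on this event.

We have $1/(n_{ij}+1)\le1/n_j+Mp_i/(\epsilon B_j)$, $\sum_{i,j}m_j^i\le MT$ and $\sum_ip_im_j^i\le B_j$. Therefore
$$\sum_{i,j}m_j^i\frac{8\gamma}{\epsilon(n_{ij}+1)}\le\frac{8\gamma}\epsilon\Big(\frac{MT}{n_N}+\frac{MN}\epsilon\Big)\le\frac{16W}{\epsilon^2}.\tag{6}$$

*Fractional value.* Delete from $x^*$ the first $n_j$ slots of each job's window, and multiply what remains by $1-\epsilon$. At the estimated rates, job $j$ then has work at least $(1-\epsilon)^2X_j^*$ minus a nonnegative error. By (6), these errors sum to at most $3W+16W/\epsilon^2$.

Concavity, the Lipschitz bound and Lemma 6(b) now show that the instance of P3 given to ORC has optimum at least
$$(1-\epsilon)^2\mathrm{OPT}-(4+16/\epsilon^2)\pi W.$$
Theorem 2 holds for every input, so ORC earns at least $c$ times this amount. By Lemma 6(a) and $\hat\theta_{ij}\le\theta_i$, the fractional schedule $x$ has at least that utility at the true mean rates.

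*Rounding and noise.* By Lemma 7, rounding and overrides remove at most $MN+M\sum_jn_j\le4W$ mean work in total.

Let $\bar X_j$ be the sum of the mean rates of the cells on which job $j$ actually runs. For a fixed set $S$ of jobs, $\sum_{j\in S}(\bar X_j-X_j)$ is a sum of $T$ martingale differences, each bounded by $M$. Apply Azuma's inequality and a union bound over the $2^N$ sets. Except with probability $e^{-\gamma}$,
$$\sum_j(\bar X_j-X_j)^+\le M\sqrt{2T(N+\gamma)}\le2W.$$

Rounding and noise thus cost at most $6\pi W$ in utility. The total additive loss is at most $(10+16/\epsilon^2)\pi W\le26\pi W/\epsilon^2$, and the failure probability is at most $(2MN+1)e^{-\gamma}\le\delta$. □

**Remark 1.** *The additive term must depend on $N$. Take one machine with Bernoulli rates of mean $\theta$, and $T$ one-slot jobs with ample budgets and $F_j(X)=\min\{X,\theta\}$. Then $\mathrm{OPT}=\theta T$, while every scheduler earns at most $\theta^2T$ in expectation.*

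## VII. Conclusion and Future Works

When job windows differ, dividing budgets evenly over time loses at most $46.4\%$ of the optimal utility, and this loss is approached on a single machine. Reservations combined with last-minute purchases raise the guarantee above $1-1/e$, with hard budgets and unknown service rates.

We have not determined the optimal online ratio, for which [2] gives the upper limit $4/5$. Our guarantee for unknown rates is asymptotic, since the constant in Theorem 3 is large when $\epsilon$ is small. ORC also solves a convex program in every slot, whereas OPM takes one gradient step. It remains open whether an update as cheap as that of OPM can beat $1-1/e$.
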